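# Technical Note: A Short Proof of Convergence for the Expectation-Maximization Algorithm under the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Şimşek and Topaloglu for their expectation-maximization algorithm under the Markov chain choice model. The theorem assumes a strictly positive lower bound on the parameters. It states that the likelihood never decreases along the iterates, that every limit point is a stationary point of the constrained estimation problem, and that the likelihood converges to its value at such a point. The existing arguments take limits in the expected complete log-likelihood, so they need this function to be continuous in the current estimate and tangent to the incomplete log-likelihood. Our proof uses neither property. We apply Jensen's inequality at the next iterate and at a reflection of an arbitrary feasible point. Adding the two bounds gives an inequality between three values of the likelihood, and the whole theorem follows from this inequality.

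## 1 Introduction

Choice models describe how the demand for a product responds to the availability of other products. In the Markov chain choice model, a customer performs a random walk on the products and buys the first offered product that she meets. Sales records show where each walk ends but not how it got there, so estimating the model is a problem with missing data.

Şimşek and Topaloglu (2018) address this problem with an expectation-maximization algorithm, and their Theorem 1 establishes its convergence properties when every parameter is at least some $\epsilon>0$. Their proof verifies three regularity conditions in three lemmas and then invokes Theorem 2 of Nettleton (1999). The third lemma relies in turn on explicit formulas for the conditional expectations in the algorithm. In this note, we prove the same theorem directly.

**Main Contributions.** Let $L_I$ be the log-likelihood of the observed data and $\theta^\ell$ be the estimate at iteration $\ell$. Under the same lower bound, we show that

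$$L_I(\theta^{\ell+1})+L_I\big((\theta^\ell)^2/\theta\big)\ \ge\ 2L_I(\theta^\ell)$$

for every feasible $\theta$ near $\theta^\ell$, where the square and the quotient are componentwise. Setting $\theta=\theta^\ell$ gives monotonicity. Passing to a limit point and differentiating once gives stationarity. The conditional expectations do not appear in this inequality, so we never compute them, prove that they are continuous or relate them to the gradient of $L_I$. Our only tools are a geometric series, Jensen's inequality, the existence of a convergent subsequence and the chain rule.

**Related Literature.** The choice model is due to Blanchet et al. (2016). Dempster et al. (1977) prove the monotonicity of the expectation-maximization algorithm through the Jensen bound that appears as (6) below. Wu (1983) obtains stationarity of limit points from the global convergence theorem of Zangwill (1969), and Nettleton (1999) treats constrained parameter spaces. El Housni et al. (2025) also use Nettleton's result, for a related choice model.

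The simplest earlier route that we know is Theorem 1 of Razaviyayn et al. (2013). These authors pass to the limit directly in the optimality inequality of a surrogate function, and we borrow the idea of taking such a limit with the comparison point held fixed. Their theorem has four hypotheses. The surrogate must (A1) touch the objective, (A2) bound it, (A3) have the same directional derivatives at the point of contact and (A4) be jointly continuous in its argument and the current estimate. Jensen's inequality supplies (A1) and (A2), whereas (A3) and (A4) require further arguments. Our proof removes these two steps. The analyses of Mairal (2013) and Kunstner et al. (2021) also use the matching of derivatives.

Baum and Eagon (1967) and Baum and Sell (1968) exploit the fact that likelihoods of this kind are sums of monomials. Such sums are log-convex in the logarithms of the variables, a fact used by Kingman (1961). In these coordinates, our reflection is the standard bound on a subgradient by a backward difference; see Section 23 of Rockafellar (1970). We claim none of these ingredients. Our contribution is to use the reflection to eliminate the surrogate before taking limits, which we have not seen in earlier analyses of the algorithm.

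**Outline.** Section 2 presents the choice model and Section 3 writes its likelihood as a sum over paths. Section 4 states the algorithm and the theorem and gives the proof. Section 5 concludes.

## 2 Markov Chain Choice Model

The products are indexed by $N=\{1,\dots,n\}$. A customer who is offered a nonempty subset $S\subseteq N$ starts at product $i$ with probability $\lambda_i$. At a product in $S$, she stops and buys it. At a product $i\notin S$, she moves to product $j$ with probability $\rho_{i,j}$. The no-purchase option, if there is one, is a product that is always offered.

We collect the parameters in the vector $\theta=(\lambda,\rho)\in\mathbb R^{n+n^2}$. For a fixed $\epsilon\in(0,1/n]$, the feasible parameters form the compact convex set

$$\Omega=\Big\{\theta:\ \sum_{i\in N}\lambda_i=1,\ \ \sum_{j\in N}\rho_{i,j}=1\ \ \forall\, i\in N,\ \ \lambda_i\ge\epsilon,\ \ \rho_{i,j}\ge\epsilon\ \ \forall\, i,j\in N\Big\}.$$

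The expected numbers of visits to the products satisfy

$$\Theta_i(S\,|\,\theta)=\lambda_i+\sum_{j\in N\setminus S}\rho_{j,i}\,\Theta_j(S\,|\,\theta)\qquad\forall\, i\in N. \tag{1}$$

For $k\in S$, the quantity $\Theta_k(S\,|\,\theta)$ is the probability of buying product $k$.

## 3 Incomplete and Complete Likelihood Functions

The data come from a finite set $T$ of independent customers. Customer $t$ is offered $S^t$ and buys $k_t\in S^t$. The incomplete log-likelihood is

$$L_I(\theta)=\sum_{t\in T}\log\Theta_{k_t}(S^t\,|\,\theta).$$

We also evaluate this function at parameters that do not sum to one. Let $U$ be the open set of all $\theta\in\mathbb R^{n+n^2}$ with strictly positive entries such that $\sum_{j\notin S^t}\rho_{i,j}<1$ for all $i\in N$ and $t\in T$. On $\Omega$, these sums are at most $1-\epsilon$, so $\Omega\subset U$.

Fix $\theta\in U$ and $t\in T$. Let $\bar\lambda$ and $\bar\rho$ be the restrictions of $\lambda$ and $\rho$ to $N\setminus S^t$, and let $r=(\rho_{i,k_t}:i\notin S^t)$. The row sums of $\bar\rho$ are less than one, so $(I-\bar\rho)^{-1}=\sum_{m\ge0}\bar\rho^{\,m}$. Thus, (1) has a unique solution and

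$$\Theta_{k_t}(S^t\,|\,\theta)\ =\ \lambda_{k_t}+\bar\lambda^\top(I-\bar\rho)^{-1}r\ =\ \lambda_{k_t}+\sum_{m=0}^\infty\bar\lambda^\top\bar\rho^{\,m}\,r, \tag{2}$$

where only $\lambda_{k_t}$ remains if $S^t=N$. This is a positive rational function of $\theta$ on $U$, so $L_I$ is differentiable on $U$.

The right side of (2) is the sum of the weights $\lambda_{i_1}\rho_{i_1,i_2}\cdots\rho_{i_{s-1},i_s}$ of all paths $(i_1,\dots,i_s)$ that stay outside $S^t$ until they end at $i_s=k_t$. A *history* $h$ consists of one such path for each customer, and $w_h(\theta)$ denotes the product of their weights. Multiplying (2) over the customers gives

$$e^{L_I(\theta)}=\sum_h w_h(\theta)\qquad\forall\,\theta\in U. \tag{3}$$

In a history $h$, let $F_i^t$ indicate that customer $t$ starts at product $i$, and let $X_{i,j}^t$ count her moves from $i$ to $j$. The complete log-likelihood is

$$\log w_h(\theta)=\sum_{t\in T}\sum_{i\in N}F_i^t\log\lambda_i+\sum_{t\in T}\sum_{i,j\in N}X_{i,j}^t\log\rho_{i,j}. \tag{4}$$

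## 4 Expectation-Maximization Algorithm

We first recall the algorithm of Şimşek and Topaloglu (2018) with the lower bound imposed. We then state their theorem and prove it.

### 4.1 Overview of the Algorithm

**Step 1.** Pick any $\theta^1\in\Omega$ and set $\ell=1$.

**Step 2. (Expectation)** Replace each $F_i^t$ and $X_{i,j}^t$ on the right side of (4) with its expectation under $\theta^\ell$, given that customer $t$ buys $k_t$. Call the resulting function $L_C^\ell(\theta)$.

**Step 3. (Maximization)** Take any maximizer $\theta^{\ell+1}$ of $L_C^\ell$ over $\Omega$, and return to Step 2 with $\ell+1$ in place of $\ell$.

The expectations in Step 2 are finite, because each move ends the walk with probability at least $\epsilon$ and the conditioning event has positive probability. By (3), given all the purchases, history $h$ has probability $q_h^\ell=w_h(\theta^\ell)\,e^{-L_I(\theta^\ell)}$ under $\theta^\ell$. Since the customers are independent, Step 2 amounts to setting

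$$L_C^\ell(\theta)=\sum_h q_h^\ell\,\log w_h(\theta)\qquad\forall\,\theta\in U. \tag{5}$$

### 4.2 Convergence of the Algorithm

The stationary points of $L_I$ over $\Omega$ are the points from which no feasible direction has a positive derivative. They form the set

$$\Phi=\Big\{\hat\theta\in\Omega:\ \frac{d\,L_I((1-\gamma)\,\hat\theta+\gamma\,\theta)}{d\gamma}\Big|_{\gamma=0}\le0\quad\forall\,\theta\in\Omega\Big\}.$$

**Theorem 1 (Şimşek and Topaloglu)** *Let $\{\theta^\ell:\ell=1,2,\dots\}$ be the iterates of the algorithm with the lower bound $\epsilon>0$. Then $L_I(\theta^{\ell+1})\ge L_I(\theta^\ell)$ for every $\ell$. Every limit point of the iterates lies in $\Phi$, and $L_I(\theta^\ell)$ converges to $L_I(\hat\theta)$ for some $\hat\theta\in\Phi$.*

The theorem allows ties in Step 3 and limit points on the boundary of $\Omega$. The lower bound is understood to apply to $\theta^1$ as well, since otherwise the first step can lower the likelihood. For example, this happens when $n=2$, a single customer buys product 1 out of $\{1,2\}$ and $\lambda_1^1>1-\epsilon$. From any starting point at which the first iteration is defined, we have $\theta^2\in\Omega$, so the theorem applies from the second iterate onward.

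### 4.3 Proof of Theorem 1

Squares and quotients of parameter vectors are taken componentwise. On a logarithmic scale, $(\theta^\ell)^2/\theta$ is the reflection of $\theta$ through $\theta^\ell$. The next lemma compares the likelihood at this point with the likelihoods at two successive iterates.

**Lemma 2** *If $\theta\in\Omega$ and $(\theta^\ell)^2/\theta\in U$, then*

$$L_I(\theta^{\ell+1})+L_I\big((\theta^\ell)^2/\theta\big)\ \ge\ 2L_I(\theta^\ell).$$

*Proof.* For any $\xi\in U$, using (3), Jensen's inequality and (5), we have

$$L_I(\xi)-L_I(\theta^\ell)\ =\ \log\sum_h q_h^\ell\,\frac{w_h(\xi)}{w_h(\theta^\ell)}\ \ge\ L_C^\ell(\xi)-L_C^\ell(\theta^\ell). \tag{6}$$

Since $L_C^\ell$ is linear in the logarithms of the parameters, the right side equals $L_C^\ell(\theta^\ell)-L_C^\ell(\theta)$ when $\xi=(\theta^\ell)^2/\theta$. Adding (6) at this point to (6) at $\xi=\theta^{\ell+1}$ yields

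$$L_I(\theta^{\ell+1})+L_I\big((\theta^\ell)^2/\theta\big)-2L_I(\theta^\ell)\ \ge\ L_C^\ell(\theta^{\ell+1})-L_C^\ell(\theta)\ \ge\ 0,$$

where the last inequality holds by Step 3. $\square$

*Proof of Theorem 1.* Lemma 2 with $\theta=\theta^\ell$ gives $L_I(\theta^{\ell+1})\ge L_I(\theta^\ell)$. The iterates have a limit point because $\Omega$ is compact. Let $\hat\theta\in\Omega$ be any limit point. By monotonicity and the continuity of $L_I$, the whole sequence $L_I(\theta^\ell)$ converges to $L_I(\hat\theta)$. It remains to show that $\hat\theta\in\Phi$.

Fix $\theta\in\Omega$ and let $\theta_\gamma=(1-\gamma)\,\hat\theta+\gamma\,\theta$. For each small enough $\gamma\ge0$, we have $\theta_\gamma\in\Omega$ and $(\hat\theta)^2/\theta_\gamma\in U$. Since $U$ is open, Lemma 2 applies to $\theta_\gamma$ for all large $\ell$ along a subsequence with $\theta^\ell\to\hat\theta$. In the limit, it gives

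$$L_I\big((\hat\theta)^2/\theta_\gamma\big)\ \ge\ L_I(\hat\theta).$$

At $\gamma=0$, the curves $\theta_\gamma$ and $(\hat\theta)^2/\theta_\gamma$ both pass through $\hat\theta$, with the opposite velocities $\theta-\hat\theta$ and $-(\theta-\hat\theta)$. By the chain rule and the last inequality,

$$\frac{d\,L_I(\theta_\gamma)}{d\gamma}\Big|_{\gamma=0}\ =\ -\,\frac{d\,L_I\big((\hat\theta)^2/\theta_\gamma\big)}{d\gamma}\Big|_{\gamma=0}\ \le\ 0.$$

Therefore, $\hat\theta\in\Phi$. $\square$

## 5 Conclusions and Research Directions

We derived the convergence theorem of Şimşek and Topaloglu (2018), under their assumptions, from one inequality between three likelihood values. From their proof, we retain only the compactness of $\Omega$ and the differentiability of $L_I$, which we read off from (2). We do not need their formulas for the conditional expectations, their continuity lemma, their lemma on level sets or the theorem of Nettleton (1999). In exchange, we use the Jensen bound at points that are not probability vectors. This requires no separate argument, since the series in (2) converges on all of $U$.

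The lower bound on the parameters remains essential to our proof, because the reflection divides by the parameters and the limit points must lie in $U$. Like the original theorem, our result does not cover $\epsilon=0$ and does not assert that the limit point is unique. One research direction is to find a version of Lemma 2 that remains informative when some parameters tend to zero.
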